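# Synchronization with prescribed transient behavior on directed graphs: Node-wise funnel coupling under a weighted majority condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Trenn and Shim proved that node-wise funnel coupling synchronizes scalar heterogeneous agents with unit input gain on a connected undirected graph, under a no-escape condition that involves every agent. We extend their theorem to all directed graphs with a spanning tree and to triangular agents with individual relative degrees, unknown non-affine inputs of known direction, and forward complete internal dynamics. A growth condition is needed only for a weighted majority of the agents. The others must apply the coupling law, but their drifts may grow arbitrarily fast and do not enter the bound on the outputs. An agent of higher relative degree uses its own non-output states or, if it is in output-feedback form, a local filter. For first-order agents with autonomous, eventually monotone vector fields and weights without ties, we obtain an exact criterion: all solutions of the network are global if and only if the weighted median of the vector fields has no finite escape time. Exactly half of the weight is in general not enough.

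**Keywords:** synchronization, heterogeneous multi-agents, funnel control, directed graphs, finite escape time

## 1 Introduction

### 1.1 Synchronization under funnel coupling

Strong diffusive coupling brings heterogeneous agents close to each other, but the required gain depends on the whole network (Kim et al., 2016; Panteley and Loría, 2017). Lee, Trenn and Shim (2022), cited below as [LTS], removed this dependence by means of funnel control (Ilchmann et al., 2002). For $i\in\mathcal N:=\{1,\dots,N\}$, they consider
$$
\dot x_i=f_i(t,x_i)+\mu_i\Big(\frac{\nu_i}{\psi_i(t)}\Big),\qquad \nu_i=\sum_{j\in\mathcal N}\alpha_{ij}(x_j-x_i), \tag{1}
$$
where $\mu_i(s)\to\pm\infty$ as $s\to\pm1$. Their main result [LTS, Theorem 2] says that a solution starting inside the funnels is global and satisfies
$$
|\nu_i(t)|<\psi_i(t),\qquad t\ge t_0,\ i\in\mathcal N. \tag{2}
$$
It assumes that the graph is undirected and connected, and that all solutions of
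$$
\dot{\overline\chi}=\max_i f_i(t,\overline\chi),\qquad \dot{\underline\chi}=\min_i f_i(t,\underline\chi) \tag{3}
$$
are global. Underactuated agents and unknown input gains are left open there.

Condition (3) is violated by a single agent with $f_i(x)=x^3$, however large the network is. On the other hand, the introduction of [LTS] expresses the view that a well-behaved majority protects the network against the rest. We prove a precise form of this statement, show that it is sharp, and relax the restrictions on the graph, the input gain and the relative degree at the same time.

### 1.2 System class and coupling law

Agent $i$ has the output $x_i=x_{i,1}\in\mathbb R$, the input $u_i=x_{i,r_i+1}\in\mathbb R$, and the dynamics
$$
\begin{aligned}
\dot x_{i,k}&=F_{i,k}(t,z_i,x_{i,1},\dots,x_{i,k},x_{i,k+1}),\qquad k=1,\dots,r_i,\\
\dot z_i&=Z_i(t,z_i,x_i).
\end{aligned} \tag{4}
$$
The relative degree $r_i\ge1$ and the dimension of the internal state $z_i$, which may be zero, can differ between agents. Agent $i$ has access to $\nu_i$ and to $x_{i,2},\dots,x_{i,r_i}$. It knows neither $x_i$, nor $z_i$, nor the functions in (4).

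**Assumption 1** (graph). The directed graph with weights $\alpha_{ij}\ge0$ contains a spanning tree. ◇

**Assumption 2** (vector field).

(a) $F_{i,k}$ and $Z_i$ are measurable in $t$, continuous in the other arguments, and bounded on compact sets uniformly in $t$.

(b) $\operatorname{sgn}(v)F_{i,k}(t,w,v)\to\infty$ as $|v|\to\infty$, uniformly in $t$ and for $w$ in compact sets.

(c) If $\omega<\infty$ and $x_i$ is continuous and bounded on $[t_0,\omega)$, then every solution of $\dot z_i=Z_i(t,z_i,x_i)$ on $[t_0,\omega)$ is bounded. ◇

Part (b) admits $F_{i,k}=f(t,w)+g(t,w)v$ with an unknown gain $g$ that has a positive lower bound on compact sets, uniformly in $t$.

**Assumption 3** (funnel). Each $\psi_i:[t_0,\infty)\to(0,\infty)$ is locally Lipschitz. Each $\mu_i:(-1,1)\to\mathbb R$ is continuous, with $\mu_i(s)\to\pm\infty$ as $s\to\pm1$. If $r_i\ge2$, then $\mu_i$ is locally Lipschitz. ◇

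The coupling law is
$$
e_{i,1}=e_i:=\frac{\nu_i}{\psi_i(t)},\qquad
e_{i,k}:=\frac{\mu_i(e_{i,k-1})-x_{i,k}}{\beta_{i,k}}\quad(2\le k\le r_i),\qquad
u_i=\mu_i(e_{i,r_i}), \tag{5}
$$
with constants $\beta_{i,k}>0$. For $r_i=1$ it is the law in (1). If $|\nu_i(t_0)|<\psi_i(t_0)$, agent $i$ can choose $\beta_{i,2},\beta_{i,3},\dots$ in turn, from its own data, so that
$$
|e_{i,k}(t_0)|<1,\qquad k=1,\dots,r_i. \tag{6}
$$
Thus the agents share no design parameter. By a *solution* we mean a Carathéodory solution of (4), (5) along which all $|e_{i,k}|<1$. Uniqueness is not needed.

### 1.3 Related approaches

Lee, Berger, Trenn and Shim (2023) study an edge-wise funnel coupling for vector outputs with internal dynamics. They require an undirected graph, relative degree one, known gain matrices, and a no-escape condition on an average of all the vector fields. Lee, Mostajeran and Van Goffrier (2024) treat a node-wise barrier coupling on digraphs with a spanning tree, for phase oscillators with constant frequencies, unit gains and constant barriers. Prescribed performance for high-order agents on digraphs is known in the leader-follower setting (Bechlioulis and Rovithakis, 2017; Katsoukis and Rovithakis, 2022). There the leader fixes the common motion, whereas here the common motion is produced by the coupling and has to be estimated.

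Several ingredients below are borrowed. The inner stages of (5) follow the low-complexity cascade of Bechlioulis and Rovithakis (2014). Input filters were used in funnel control by Ilchmann, Ryan and Townsend (2007), and in low-complexity form for a single plant by Dennstädt, Schaa and Berger (2025) and Schaa and Berger (2026). The proof of Lemma 3 develops the idea of [LTS] of enlarging a set of agents that approach the funnel boundary together. Their cancellation by symmetry is unavailable on a digraph, and we replace it by weights obtained from an M-matrix.

### 1.4 Median dynamics

Give agent $i$ the weight $p_i\psi_i$, where $p$ is the left null vector of the Laplacian. In Section 3 we show that, for first-order agents with autonomous, eventually monotone $f_i$ and without ties in the weights, finite escape of the network is decided by the weighted median of the $f_i$. The functions $\mu_i$ play no role in this criterion.

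Medians have appeared in this context before. The emergent dynamics of [LTS, Section 4.2.3] approximates a weighted median when $\mu_i^{-1}$ is close to the sign function. A single dominant agent, and the median agent of a complete graph, are shown to have bounded inputs in [LTS, Section 4.2.1 and Appendix C]. Lee et al. (2024, Remark 2) observe a median-like rejection of outlying constant frequencies. We know of no earlier global existence theorem under a majority condition, nor of a converse.

### 1.5 Paper organization and notation

Section 2 contains the main theorem and a result on bounded inputs. Section 3 proves the exact criterion. Section 4 treats agents that measure only $\nu_i$ and compares the majority condition with what other coupling laws can achieve.

*Notation.* We write $x=\operatorname{col}(x_1,\dots,x_N)$ and $a^+=\max\{a,0\}$, and $\|\cdot\|$ is the maximum norm or its induced norm. The symbol $\sigma$ denotes a sign $\pm1$. There is an edge from $j$ to $i$ if $\alpha_{ij}>0$, and $\alpha_{ii}=0$. The Laplacian $\mathcal L=[l_{ij}]$ is defined by $\nu=-\mathcal Lx$, and $\mathcal L^\dagger$ is its Moore–Penrose inverse.

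A *root* is a node from which every node can be reached. Under Assumption 1 the following facts are standard (Ren and Beard, 2005; Lee et al., 2024, Section 3). The roots form a strongly connected component $\mathcal R$, and $\ker\mathcal L=\operatorname{span}\{1_N\}$. There is a unique $p\ge0$ with $p^\top\mathcal L=0$ and $\sum_ip_i=1$, and $p_i>0$ exactly for $i\in\mathcal R$. Hence $\operatorname{im}\mathcal L=p^\perp$. We put $p_{\min}=\min_{i\in\mathcal R}p_i$. Since $\mathcal L^\dagger\mathcal L=I-\frac1N1_N1_N^\top$, property (2) implies
$$
|x_i(t)-x_j(t)|\le2\|\mathcal L^\dagger\|\max_k\psi_k(t). \tag{7}
$$

## 2 Directed heterogeneous networks under node-wise funnel coupling

An agent with a huge drift pulls its neighbors along. As long as it stays in its funnel, however, it contributes at most $p_i\psi_i$ to the identity $\sum_ip_i\nu_i=0$. Agents holding more than half of the total weight can balance all such contributions while staying away from their own funnel boundaries, and hence with bounded inputs. The difficulty is that they need not share this load evenly at any given time.

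For a non-empty $\mathcal S\subseteq\mathcal R$, let
$$
\rho_{\mathcal S}(t):=\frac{\sum_{i\notin\mathcal S}p_i\psi_i(t)}{\sum_{i\in\mathcal S}p_i\psi_i(t)} .
$$
We call $\mathcal S$ a *majority at time $t$* if $\rho_{\mathcal S}(t)<1$. On an undirected graph with equal funnels this means $|\mathcal S|>N/2$.

A *history* of agent $i$ on $[t_0,t]$ is a continuous function $x_i$ together with a solution $z_i$ of $\dot z_i=Z_i(\cdot,z_i,x_i)$. For a history we write $m_i(t)=\max_{[t_0,t]}|x_i|$.

**Assumption 4** (growth of a majority). At each time $\tau\ge t_0$ there are majorities $\mathcal S_+$ and $\mathcal S_-$ with the following property. For all $T>t_0$ and $c>0$ there is a continuous non-decreasing $\varphi:[0,\infty)\to[1,\infty)$ with $\int_0^\infty ds/\varphi(s)=\infty$ such that
$$
\sigma F_{i,1}(t,z_i(t),x_i(t),v)\le\varphi(m_i(t)) \tag{8}
$$
for both signs $\sigma$, all $i\in\mathcal S_\sigma$, all $v$ with $\sigma v\le c$, and all histories with $t\le T$, $\|z_i(t_0)\|\le c$ and $\sigma x_i(t)\ge0$. ◇

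For the agents (1), it suffices that $\operatorname{sgn}(x)f_i(t,x)\le C(1+|x|)$ on a majority. An agent with $F_{i,1}=x_{i,2}$ always satisfies (8), since the condition does not involve $F_{i,k}$ for $k\ge2$.

We put $\beta_{i,r_i+1}:=0$. By (5), every solution satisfies
$$
|x_{i,k+1}-\mu_i(e_{i,k})|\le\beta_{i,k+1},\qquad k=1,\dots,r_i. \tag{9}
$$
For $s\in[0,1)$, Assumption 3 shows that
$$
\kappa_i(s):=\beta_{i,2}+\sup\{\sigma\mu_i(a):\ \sigma=\pm1,\ |a|<1,\ \sigma a\le s\}
$$
is finite and non-negative. By (9),
$$
\sigma e_i\le s\quad\Longrightarrow\quad\sigma x_{i,2}\le\kappa_i(s). \tag{10}
$$

The first lemma deals with the uneven load. After a bounded shift of the outputs, the leading agent always belongs to the majority and is not being pushed hard.

**Lemma 1.** Let Assumptions 1 and 3 hold. Let $I\subseteq[t_0,\infty)$ be an interval on which $\mathcal S$ is a majority, $\psi_i\le\overline\psi$, and $|\dot\psi_i|\le\theta_\psi$ almost everywhere, for all $i$. Put
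$$
D:=\|\mathcal L^\dagger\|\max\{\overline\psi,\ 2\theta_\psi/p_{\min}\}.
$$
Let $x:I\to\mathbb R^N$ be locally absolutely continuous with $|e_i|<1$ for all $i$. Then for each sign $\sigma$ there is a locally absolutely continuous $\xi_\sigma:I\to\mathbb R$ with $|\xi_\sigma-\max_j\sigma x_j|\le D$ such that, for almost every $t$, some $i\in\mathcal S$ satisfies
$$
|\sigma x_i-\xi_\sigma|\le D,\qquad \sigma e_i\le\rho_{\mathcal S},\qquad \dot\xi_\sigma\le\sigma\dot x_i+D. \tag{11}
$$

**Proof.** Replacing $x$ by $\sigma x$, we may take $\sigma=1$. Write $\rho=\rho_{\mathcal S}$ and define
$$
b_i:=\begin{cases}-\rho\,\psi_i,&i\in\mathcal S,\\ \psi_i,&i\notin\mathcal S.\end{cases}
$$
Then $p^\top b=0$, so $\zeta:=\mathcal L^\dagger b$ satisfies $\mathcal L\zeta=b$. The quotient rule and $\rho<1$ give $|\dot\rho|\le\theta_\psi/\sum_{j\in\mathcal S}p_j\psi_j$. Hence $|\dot\rho|\psi_i\le\theta_\psi/p_{\min}$ for $i\in\mathcal S$, and it follows that $\|\zeta\|\le D$ and $\|\dot\zeta\|\le D$ almost everywhere.

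Let $\xi_+:=\max_j(x_j-\zeta_j)$, and let $i$ attain the maximum at time $t$. Then $(\mathcal L(x-\zeta))_i\ge0$, that is, $\nu_i\le-b_i$. For $i\notin\mathcal S$ this would give $\nu_i\le-\psi_i$, which is excluded. So $i\in\mathcal S$ and $e_i\le\rho$.

At almost every $t$ the functions $\xi_+$, $x$ and $\zeta$ are differentiable. The non-negative function $\xi_+-(x_i-\zeta_i)$ vanishes at $t$, so $\dot\xi_+=\dot x_i-\dot\zeta_i$ there. This proves (11). □

We will often apply the lemma with $\mathcal S_+$ for $\sigma=1$ and with $\mathcal S_-$ for $\sigma=-1$. The function $\xi:=\max\{\xi_+,\xi_-\}$ then satisfies $\big|\xi-\|x\|\big|\le D$. For almost every $t$, (11) holds with $\xi$ in place of $\xi_\sigma$, for some $\sigma$ and some $i\in\mathcal S_\sigma$.

**Lemma 2.** Under Assumptions 1–4, for each $T>t_0$ there is $M$ such that every solution on $[t_0,\omega)$, $\omega\le T$, satisfies $\|x(t)\|\le M$. The constant $M$ depends only on $T$, the graph, the funnels, $\|x(t_0)\|$, and the dynamics, $\mu_i$, $\beta_{i,2}$ and $z_i(t_0)$ of the agents in the majorities of Assumption 4.

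**Proof.** A majority at time $\tau$ remains a majority near $\tau$. By compactness, $[t_0,T]$ splits into finitely many intervals $[t_1,t_2]$, on each of which one pair $\mathcal S_\pm$ from Assumption 4 satisfies $\rho_{\mathcal S_\pm}\le\overline\rho<1$.

Fix such an interval and take $D$ and $\xi$ as above. Choose $c>0$ larger than $\kappa_i(\overline\rho)$ and $\|z_i(t_0)\|$ for all $i\in\mathcal S_+\cup\mathcal S_-$, and let $\varphi$ correspond to $T$ and $c$. Put $m(t)=\max_{[t_0,t]}\|x\|$.

At almost every time at which $\xi>D$, the index in (11) satisfies $\sigma x_i>0$ and, by (10), $\sigma x_{i,2}\le c$. So (8) gives
$$
\dot\xi\le\varphi(m)+D\le(1+D)\varphi(m).
$$
Integrating this bound for $\max\{\xi,D\}$ yields, for $t\in[t_1,t_2]$ with $t<\omega$,
$$
\|x(t)\|\le y(t):=m(t_1)+2D+(1+D)\int_{t_1}^t\varphi(m(s))\,ds .
$$
Since $y$ is non-decreasing and $y\ge m(t_1)$, we have $m\le y$ and thus $\dot y\le(1+D)\varphi(y)$. As in Bihari's inequality,
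$$
\int_{m(t_1)+2D}^{y(t)}\frac{ds}{\varphi(s)}\le(1+D)(t_2-t_1).
$$
The integral of $1/\varphi$ diverges, so a bound on $m(t_1)$ gives a bound on $m$ over this interval. Induction over the intervals completes the proof. □

The next lemma excludes contact with the funnel boundary. It allows an infinite interval and funnels that shrink at unrelated rates.

**Lemma 3.** Let Assumption 1 hold, let $\omega\le\infty$, and let the $\psi_i$ be positive and Lipschitz on $[t_0,\omega)$ with constant $\theta_\psi$. Let $x$ be locally absolutely continuous on $[t_0,\omega)$ with $|e_i|<1$ for all $i$. Suppose that the following hold, where the implications are required for all $i$, both signs $\sigma$ and almost all $t$.

(H1) For each $s\in[0,1)$ there is $B\ge0$ such that $\sigma e_i\le s$ implies $\sigma\dot x_i\le B$.

(H2) For each $K$ there is $s<1$ such that $\sigma e_i\ge s$ implies $\sigma\dot x_i\ge K$.

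Then $\sup_{[t_0,\omega)}|e_i|<1$ for all $i$.

**Proof.** Call $i$ *singular* if $\sup|e_i|=1$, and suppose that singular agents exist. Among the strongly connected components that contain one, choose a component $\mathcal C$ that receives no edge from another such component. The hypotheses are unchanged under $x\mapsto-x$, so we may assume that $\sup e_i=1$ for some $i\in\mathcal C$.

Let $h_i:=\psi_i-\nu_i^+>0$. Call a non-empty set $\mathcal I\subseteq\mathcal C$ *critical* if
$$
\inf_{t\in[t_0,\omega)}\frac{\sum_{i\in\mathcal I}h_i(t)}{\sum_{i\in\mathcal I}\psi_i(t)}=0 .
$$
Some singleton is critical. Fix a critical set $\mathcal I$ that is maximal under inclusion.

*Step 1: weights.* From $\sum_ip_i\nu_i=0$ we get $\sum_ip_i\nu_i^+=\frac12\sum_ip_i|\nu_i|$. Therefore
$$
\sum_{i\in\mathcal R}h_i\ge\sum_ip_ih_i\ge\frac12\sum_ip_i\psi_i\ge\frac{p_{\min}}2\sum_{i\in\mathcal R}\psi_i ,
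$$
and so $\mathcal I\ne\mathcal R$. Since $\mathcal C$ equals $\mathcal R$ or is disjoint from it, some root lies outside $\mathcal I$.

Let $\mathcal L_{\mathcal I}$ be the principal submatrix of $\mathcal L$ on $\mathcal I$. We claim that $\mathcal L_{\mathcal I}y\ge0$ implies $y\ge0$. Extend $y$ by zero and suppose that its minimum is negative. At a minimizer $i$ we have $0\le\sum_j\alpha_{ij}(y_i-y_j)$, so every in-neighbor of $i$ is also a minimizer. Following a path backwards to a root outside $\mathcal I$ gives a contradiction.

Thus $\mathcal L_{\mathcal I}$ has an entrywise non-negative inverse, and there are $w_i\ge0$ with
$$
\sum_{i\in\mathcal I}w_il_{ij}=1,\qquad j\in\mathcal I. \tag{12}
$$
As $l_{ij}\le0$ for $i\ne j$, all $w_j$ are positive. Put $\lambda=\min_iw_i/\max_iw_i$.

*Step 2: the neighbors of $\mathcal I$.* There is $\varepsilon\in(0,1)$ such that $|e_j|\le1-\varepsilon$ for all non-singular $j$ and, by maximality of $\mathcal I$,
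$$
h_j+\sum_{i\in\mathcal I}h_i\ge\varepsilon\Big(\psi_j+\sum_{i\in\mathcal I}\psi_i\Big),\qquad j\in\mathcal C\setminus\mathcal I,
$$
at all times. In-neighbors of $\mathcal I$ outside $\mathcal C$ are non-singular. Hence, at each time,
$$
\sum_{i\in\mathcal I}h_i\le\varepsilon\sum_{i\in\mathcal I}\psi_i\quad\Longrightarrow\quad e_j\le1-\varepsilon\ \text{ for all in-neighbors } j\notin\mathcal I \text{ of }\mathcal I. \tag{13}
$$

*Step 3: a barrier.* Take $B$ from (H1) for $s=1-\varepsilon$, and put
$$
Q:=\sum_{i\in\mathcal I}\sum_{j\in\mathcal N}w_i|l_{ij}|,\qquad K:=1+QB+\theta_\psi\sum_{i\in\mathcal I}w_i .
$$
By (H2) we can choose $\delta\in(0,\lambda\varepsilon]$ so small that $e_i>1-\delta$ implies $\dot x_i\ge K$, and so small that
$$
W:=\sum_{i\in\mathcal I}w_i(h_i-\delta\psi_i)
$$
is positive at $t_0$. Let $\mathcal A=\mathcal A(t):=\{i\in\mathcal I:\nu_i(t)>0\}$. Almost everywhere,
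$$
\dot W=(1-\delta)\sum_{i\in\mathcal I}w_i\dot\psi_i+\sum_{j\in\mathcal N}q_j\dot x_j,\qquad q_j:=\sum_{i\in\mathcal A}w_il_{ij},
$$
and $\sum_j|q_j|\le Q$.

Consider a time with $W<0$. The premise of (13) holds because $\delta\le\lambda\varepsilon$. Moreover, some $i^*\in\mathcal I$ has $h_{i^*}<\delta\psi_{i^*}$, so that $i^*\in\mathcal A$ and $\dot x_{i^*}\ge K$. We estimate the terms $q_j\dot x_j$.

- If $j\in\mathcal A$, then $q_j\ge1$, since $q_j$ arises from (12) by omitting non-positive terms. Also $\dot x_j\ge-B$, by (H1) with $\sigma=-1$.
- If $j\notin\mathcal A$ and $q_j\ne0$, then $q_j<0$ and $j$ sends an edge into $\mathcal I$. Either $j\in\mathcal I$ and $e_j\le0$, or (13) applies. In both cases $\dot x_j\le B$.

So $q_j\dot x_j\ge-|q_j|B$ for all $j$, while $q_{i^*}\dot x_{i^*}\ge K$. Consequently $\dot W\ge1$ almost everywhere on $\{W<0\}$. Since $W(t_0)>0$, it follows that $W\ge0$ on $[t_0,\omega)$. But then $\sum_{\mathcal I}h_i\ge\lambda\delta\sum_{\mathcal I}\psi_i$ at all times, so $\mathcal I$ is not critical. This is a contradiction. □

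We can now state the main result.

**Theorem 4.** Consider the agents (4) with the coupling (5) under Assumptions 1–3, and let the initial values satisfy (6). Then a solution exists, and every maximal solution, defined on $[t_0,\omega)$, has the following properties.

(a) If $\omega<\infty$, then $x$ is unbounded on $[t_0,\omega)$.

(b) If Assumption 4 holds, then $\omega=\infty$, so that (2) and (7) hold for all $t\ge t_0$. On each bounded interval, $\|x\|$ has a bound that is independent of the dynamics of the agents outside the majorities.

(c) In place of Assumption 4, suppose that the network has the form (1) with $f_i$ locally Lipschitz in $x_i$ and $s\mu_i(s)\ge0$, and that all solutions of (3) are global. Then again $\omega=\infty$. ◇

Part (c) is [LTS, Theorem 2] for an arbitrary digraph with a spanning tree.

**Proof.** The conditions $|e_{i,k}|<1$ define a relatively open set $\Omega$ of times $t\ge t_0$ and states, on which the closed loop satisfies the Carathéodory conditions. Hence maximal solutions exist. If $\omega<\infty$, the graph of a maximal solution is not contained in a compact subset of $\Omega$.

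To prove (a), suppose that $\omega<\infty$ and that $x$ is bounded. By Assumption 2(c), all $z_i$ are bounded.

*The first stage.* We have $\dot x_i=F_{i,1}(t,z_i,x_i,x_{i,2})$ with $(z_i,x_i)$ in a compact set. By Assumption 2(a) and (b), $\sigma F_{i,1}$ is bounded above whenever $\sigma x_{i,2}$ is bounded above. Together with (10), this gives (H1). By (9), $\sigma x_{i,2}\to\infty$ as $\sigma e_i\to1$, so Assumption 2(b) gives (H2). Lemma 3 yields $\sup|e_i|<1$ for all $i$. Therefore all $x_{i,2}$, $\dot x_i$ and $\dot\nu_i$ are bounded.

*The inner stages.* Fix $i$, and note that $\inf_{[t_0,\omega)}\psi_i>0$. We show by induction on $k\le r_i$ that $\sup|e_{i,k}|<1$, that $x_{i,1},\dots,x_{i,k+1}$ are bounded, and that $e_{i,k}$ is Lipschitz. For $k=1$ this follows from the first stage and $\dot e_i=(\dot\nu_i-e_i\dot\psi_i)/\psi_i$.

If the statement holds for $k-1$, then $a:=\mu_i(e_{i,k-1})$ is Lipschitz, with constant $\ell$ say, and
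$$
\beta_{i,k}\dot e_{i,k}=\dot a-F_{i,k}(t,z_i,x_{i,1},\dots,x_{i,k},x_{i,k+1}).
$$
By (9) and Assumption 2(b), there is $s\in(0,1)$ such that $\operatorname{sgn}(e_{i,k})F_{i,k}>\ell$ whenever $|e_{i,k}|\ge s$. Hence $|e_{i,k}|\le\max\{s,|e_{i,k}(t_0)|\}<1$. Then $x_{i,k+1}$ is bounded by (9), and so is $\dot e_{i,k}$. This completes the induction.

All states are now bounded, and all $e_{i,k}$ stay in a compact subset of $(-1,1)$. The graph of the solution thus lies in a compact subset of $\Omega$. This contradiction proves (a).

Part (b) follows from (a) and Lemma 2.

For (c) we use the argument of [LTS, Lemma 1], which does not need symmetry. An agent with maximal output has $\nu_i\le0$, so $\overline x=\max_ix_i$ satisfies $\dot{\overline x}\le\max_if_i(t,\overline x)$ almost everywhere. The minimum is treated in the same way. By comparison with (3), $x$ is bounded on bounded intervals, and (a) applies. □

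**Remark 1** (the graph condition is necessary). Without a spanning tree, two strongly connected components receive no edges from outside. In (1), take $\mu_i(0)=0$ and $x(t_0)=0$, with $f_i=1$ on one of these components and $f_i=-1$ on the other. Their outputs are $\pm(t-t_0)$, so they do not synchronize. ◇

**Remark 2** (vector outputs). Let $x_{i,k}\in\mathbb R^n$ and apply (5) entrywise. Suppose that the $q$-th entry of $F_{i,k}$ depends on $x_{i,k+1}$ only through its $q$-th entry, and that Assumptions 2(b) and 4 hold entrywise, with $m_i$ defined by the maximum norm. Then Theorem 4(a) and (b) remain valid. Lemmas 1 and 3 apply to each entry, and in Lemma 2 the maximum defining $\xi$ also runs over the entries. ◇

A dissipative majority gives bounds on the whole half-line.

**Theorem 5.** In addition to Assumptions 1–3 and (6), suppose the following.

(a) The $\psi_i$ are bounded and Lipschitz on $[t_0,\infty)$, and there are non-empty $\mathcal S_\pm\subseteq\mathcal R$ with $\rho_{\mathcal S_\pm}(t)\le\overline\rho<1$ for all $t$.

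(b) Assumption 2(c) also holds for $\omega=\infty$.

(c) For each $c>0$ there is $R$ such that $\sigma F_{i,1}(t,z_i(t),x_i(t),v)\le-c$ for both signs $\sigma$, all $i\in\mathcal S_\sigma$, all $v$ with $\sigma v\le c$, and all histories with $\|z_i(t_0)\|\le c$ and $\sigma x_i(t)\ge\max\{R,\,m_i(t)-c\}$.

Then every maximal solution is global, and $x$ has a bound on $[t_0,\infty)$ that is independent of the dynamics of the agents outside $\mathcal S_+\cup\mathcal S_-$. The state and the input of agent $i$ are bounded if $r_i=1$ or if $\inf_t\psi_i(t)>0$. ◇

For the agents (1), condition (c) holds if $\sigma f_i(t,x)\to-\infty$ as $\sigma x\to\infty$, uniformly in $t$, for $i\in\mathcal S_\sigma$. Funnels tending to zero then give asymptotic synchronization with bounded inputs.

**Proof.** Take $D$ and $\xi$ from Lemma 1 on $[t_0,\omega)$. Choose $c\ge2D+1$ larger than $\kappa_i(\overline\rho)$ and $\|z_i(t_0)\|$ for $i\in\mathcal S_+\cup\mathcal S_-$. Let $R$ correspond to $c$, and put $B=\max\{\xi(t_0),R+D\}$.

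Suppose that $\xi$ first reaches $B+1$ at time $t_2$, and let $t_1<t_2$ be the last earlier time with $\xi=B$. Almost everywhere on $[t_1,t_2]$, the index in (11) satisfies
$$
\sigma x_i\ge B-D\ge R,\qquad m_i\le B+1+D\le\sigma x_i+c,\qquad \sigma x_{i,2}\le c .
$$
Hence $\dot\xi\le D-c<0$ on $[t_1,t_2]$, which is impossible. So $\|x\|\le B+1+D$, and $\omega=\infty$ by Theorem 4(a).

By (b), all $z_i$ are bounded. The first stage in the proof of Theorem 4 now applies on $[t_0,\infty)$ and bounds every $x_{i,2}$, which is $u_i$ if $r_i=1$. The argument for the inner stages applies to each agent with $\inf_t\psi_i(t)>0$. □

## 3 Finite escape time and the median dynamics

We now show that the majority condition describes what the network actually does. Consider (1) with time-invariant $f_i$, and suppose that there are *no ties*:
$$
\rho_{\mathcal S}(t)\ne1\qquad\text{for all } t\ge t_0 \text{ and all non-empty }\mathcal S\subseteq\mathcal R. \tag{14}
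$$
This holds, for instance, for an odd number of agents with equal funnels on an undirected graph. By continuity, the family $\mathfrak M$ of majorities is then independent of time. For every $\mathcal S\subseteq\mathcal R$, exactly one of $\mathcal S$ and $\mathcal R\setminus\mathcal S$ belongs to $\mathfrak M$. Define the *median dynamics*
$$
\dot s=f_{\rm med}(s):=\min_{\mathcal S\in\mathfrak M}\max_{i\in\mathcal S}f_i(s). \tag{15}
$$
The roots with $f_i(s)<f_{\rm med}(s)$ do not form a majority, so
$$
\{i\in\mathcal R:\ f_i(s)\ge f_{\rm med}(s)\}\in\mathfrak M. \tag{16}
$$
Since any two majorities intersect, (16) also gives $f_{\rm med}=\max_{\mathcal S\in\mathfrak M}\min_{i\in\mathcal S}f_i$.

**Theorem 6.** Consider (1) under Assumptions 1 and 3 and condition (14). Let each $f_i$ be time-invariant, continuous, and monotone on each of $[a,\infty)$ and $(-\infty,-a]$, for some $a>0$. Then the following are equivalent.

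(i) Every maximal solution of (1) with $|\nu_i(t_0)|<\psi_i(t_0)$, $i\in\mathcal N$, is global and satisfies (2).

(ii) No solution of (15) has a finite forward escape time. ◇

**Proof.** Put $K=\max\{1,\max_if_i(a)\}$. On $[a,\infty)$ the functions
$$
g_{\mathcal S}:=\max\{K,\max_{i\in\mathcal S}f_i\},\qquad g:=\min_{\mathcal S\in\mathfrak M}g_{\mathcal S}=\max\{K,f_{\rm med}\}
$$
are non-decreasing, because a non-increasing $f_i$ is at most $K$ there. Let $J=\int_a^\infty ds/g(s)$. If $J=\infty$, then (15) cannot escape to $+\infty$, as $f_{\rm med}\le g$. If $J<\infty$, then $g(s)\to\infty$, so $f_{\rm med}=g$ for large $s$, and (15) does escape to $+\infty$.

We show that $J=\infty$ keeps the outputs of (1) bounded above on bounded intervals, and that $J<\infty$ produces a non-global solution. The substitution $x\mapsto-x$, together with the two formulas for $f_{\rm med}$, gives the corresponding statements at $-\infty$. The theorem then follows from Theorem 4(a).

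*Case $J=\infty$.* Since $1/g\le\sum_{\mathcal S\in\mathfrak M}1/g_{\mathcal S}$, some majority $\mathcal S$ has $\int_a^\infty ds/g_{\mathcal S}=\infty$. Consider a solution on a bounded interval $[t_0,\omega)$ and apply Lemma 1. Let $\overline\rho=\max_{[t_0,\omega]}\rho_{\mathcal S}<1$ and $\kappa=\max_i\kappa_i(\overline\rho)$. At almost every time with $\xi_+\ge a+D$, the index in (11) satisfies $a\le x_i\le\xi_++D$. Hence
$$
\dot\xi_+\le g_{\mathcal S}(\xi_++D)+\kappa+D\le(1+\kappa+D)\,g_{\mathcal S}(\xi_++D).
$$
It follows that $\xi_+$, and with it $\max_ix_i$, is bounded above.

*Case $J<\infty$.* Choose $D$, $\overline\rho<1$ and $\kappa=\max_i\kappa_i(\overline\rho)$ valid for all majorities on $[t_0,t_0+1]$. Take $s_0\ge a$ so large that
$$
g(s_0)>\max\{K,\,2(\kappa+D)\},\qquad \sum_{n\ge0}\Delta_n<1,\quad\text{where }\Delta_n:=\frac{2(2D+1)}{g(s_0+n)}.
$$
Let $\underline x=\min_ix_i$. Take initial values inside the funnels with $\underline x(t_0)\ge s_0+2D+1$, for example equal ones, and suppose that a solution exists on $[t_0,t_0+1]$. Put $\tau_0=t_0$ and $\tau_{n+1}=\tau_n+\Delta_n$. We claim that
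$$
\underline x(\tau_n)\ge s_0+n+2D+1,\qquad n\ge0. \tag{17}
$$

Assume (17) for $n$, put $s=s_0+n$, and let $\mathcal S$ be the majority (16). Each $i\in\mathcal S$ has $f_i(s)\ge g(s)>f_i(a)$. So $f_i$ is non-decreasing on $[a,\infty)$, and $f_i\ge g(s)$ on $[s,\infty)$.

Apply Lemma 1 to $\mathcal S$ with $\sigma=-1$, and let $y=-\xi_-$. Then $|y-\underline x|\le D$ and $y(\tau_n)\ge s+D+1$. At almost every time with $y\ge s+D$, the index in (11) satisfies $x_i\ge s$ and $\mu_i(e_i)\ge-\kappa$, so that
$$
\dot y\ge g(s)-\kappa-D\ge g(s)/2 .
$$
Thus $y$ increases at least at this rate on $[\tau_n,\tau_{n+1}]$, and $y(\tau_{n+1})\ge s+3D+2$. This gives (17) for $n+1$.

All $\tau_n$ lie in $[t_0,t_0+1]$, so (17) contradicts the continuity of $x$. □

**Remark 3** (polynomial agents). Polynomials have a fixed order near $+\infty$ and near $-\infty$. If all $f_i$ are polynomials, (ii) therefore means that, for each $\sigma$, a majority satisfies $\sigma f_i(x)\le C(1+|x|)$ for $\sigma x\ge0$. Under (14), Assumption 4 is then necessary as well as sufficient for (i). ◇

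**Example 1.** Place $2n+1$ agents on a directed ring with unit weights and a common bounded Lipschitz funnel. Let $f_i=x^2$ for $n$ agents, $f_i=-x^2$ for $n$ others, and $f_i=-x$ for the last one. In isolation, every agent but the last has solutions with finite escape time.

Let $\mathcal S_+$ consist of the last agent and those with $-x^2$, and let $\mathcal S_-$ consist of the last agent and those with $x^2$. By Theorem 5, every solution starting inside the funnels is global, with bounded states and inputs. If the last vector field is changed to $x^2$, then $f_{\rm med}(s)=s^2$. By Theorem 6, finite escape then occurs for every admissible choice of the $\mu_i$. ◇

**Example 2.** Half of the weight is not enough. Let $N=2$, $\alpha_{12}=\alpha_{21}=1$, $\psi_i\equiv1$ and $\mu_i(s)=\mu(s)=s/(1-|s|)$, with $f_1=x^3$ and $f_2=-x^3-2x$. For $s=(x_1+x_2)/2$ and $d=x_1-x_2$,
$$
\dot s=\frac d2\Big(3s^2+\frac{d^2}4\Big)-s+\frac d2,\qquad \dot d=x_1^3+x_2^3+2x_2-2\mu(d).
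$$
On the region $\{s\ge2,\ \frac12\le d<1\}$ we have $\dot s\ge s^2/4$, and $\dot d>0$ where $d=\frac12$. Solutions starting in this region stay in it and escape in finite time. This happens although agent 2 is contractive, and although the emergent dynamics of [LTS] is here the contractive system $\dot\xi=(f_1(\xi)+f_2(\xi))/2=-\xi$. ◇

## 4 Discussions on the coupling law

### 4.1 Agents that measure only the diffusive term

For $r_i\ge2$, the law (5) uses local states. These can be replaced by the states of a filter when the agent has the output-feedback form
$$
\dot\chi_i=A_i\chi_i+\phi_i(t,x_i)+B_iu_i,\qquad x_i=C_i\chi_i. \tag{18}
$$
Here $\phi_i$ is as in Assumption 2(a), $C_iA_i^kB_i=0$ for $0\le k\le r_i-2$, and $\Gamma_i:=C_iA_i^{r_i-1}B_i>0$. The agent needs to know only $r_i$. It runs the filter
$$
\dot x_{i,k}=-x_{i,k}+x_{i,k+1},\qquad k=2,\dots,r_i,\qquad x_{i,r_i+1}=u_i. \tag{19}
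$$

**Corollary 7.** Consider (18), (19) and (5) under Assumptions 1 and 3 and condition (6). Suppose that at each time some majority consists of agents with $\|\phi_i(t,x)\|\le C(1+|x|)$ for all $t$ and $x$. Then every maximal solution is global and satisfies (2) and (7). ◇

**Proof.** We use a filtered transformation in the manner of Marino and Tomei (1993). Omit the index $i$ on the matrices, and put
$$
G=A+I,\qquad \eta=\chi_i-\sum_{k=2}^{r_i}G^{r_i-k}Bx_{i,k}.
$$
The sum telescopes on differentiation, which gives
$$
\dot\eta=A\eta+\phi_i+G^{r_i-1}Bx_{i,2}.
$$
Moreover $C\eta=x_i$ and $CG^{r_i-1}B=\Gamma_i$. With $E=G^{r_i-1}B/\Gamma_i$ and $z_i=\eta-Ex_i\in\ker C$, we obtain
$$
\dot x_i=C\big(A(z_i+Ex_i)+\phi_i\big)+\Gamma_ix_{i,2},\qquad
\dot z_i=(I-EC)\big(A(z_i+Ex_i)+\phi_i\big).
$$
Together with (19), this has the form (4). Assumption 2 holds because $\Gamma_i>0$ and the last equation is linear in $z_i$.

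If $\phi_i$ grows at most linearly, variation of constants gives $\|z_i(t)\|\le C'(1+m_i(t))$ for $t\le T$ and $\|z_i(t_0)\|\le c$, where $C'$ depends on $T$ and $c$. So (8) holds with an affine $\varphi$, and Theorem 4(b) applies. □

In particular, the corollary covers all linear single-input single-output agents with known relative degrees and positive high-frequency gains. It uses no derivative of $\nu_i$ and no additional communication. It makes no claim about boundedness on $[t_0,\infty)$.

### 4.2 Comparison with other laws based on relative information

One may ask whether a different law could rely on fewer agents. Consider $\dot x_i=d_i+u_i$ with constants $d_i$ and $x(t_0)=0$. Allow any law, possibly dynamic or centralized, that determines $u$ from time and the histories of the differences $x_j-x_i$.

Say that $\mathcal S\subseteq\mathcal N$ *anchors* the law if there is $M$ with the following property: for every $d$ vanishing on $\mathcal S$, a solution exists on $[t_0,t_0+1]$, and all such solutions satisfy $\|x\|\le M$.

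**Proposition 8.** Let Assumptions 1 and 3 hold, with constant funnels satisfying (14). Then funnel coupling is anchored exactly by the sets that contain a majority. No law of the above kind is anchored by all of these sets and by a further one. ◇

**Proof.** Sets containing a majority anchor funnel coupling by Theorem 4(b). The complement of any other set contains a majority. It therefore suffices to show that no law is anchored by both $\mathcal S$ and $\mathcal N\setminus\mathcal S$.

We adapt the classical bound on the breakdown point of translation equivariant estimators (see Lopuhaä and Rousseeuw, 1991). Suppose that both sets anchor a law, with a common constant $M$. Let $x$ be a solution for $d_i=0$ on $\mathcal S$ and $d_i=\gamma$ elsewhere. The function $x-\gamma(t-t_0)1_N$ has the same differences as $x$. It is thus a solution for $d-\gamma1_N$, which vanishes on $\mathcal N\setminus\mathcal S$. At $t_0+1$ we obtain $|\gamma|\le2M$, which is false for large $\gamma$. □

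## 5 Conclusion

Node-wise funnel coupling achieves prescribed synchronization performance for the agents (4), under Assumptions 2 and 3, on every digraph with a spanning tree, as soon as weighted majorities satisfy a one-sided growth condition. For first-order agents with autonomous, eventually monotone vector fields and no ties, the median dynamics decides exactly whether finite escape occurs.

Some questions remain. We have no exact criterion in the presence of ties, and unknown non-diagonal gain matrices are not covered. For relative degree two or more, boundedness of the inputs on $[t_0,\infty)$ is proved only for funnels bounded away from zero. Finally, the agents outside the majority may have arbitrary drifts, but they must follow the coupling law.

## References

Bechlioulis, C. P., and Rovithakis, G. A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica*, 50(4).

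Bechlioulis, C. P., and Rovithakis, G. A. (2017). Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance. *IEEE Trans. Automat. Control*, 62(1).

Dennstädt, D., Schaa, J., and Berger, T. (2025). Funnel control with input filter for nonlinear systems of relative degree two. arXiv:2512.17806.

Ilchmann, A., Ryan, E. P., and Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.*, 7.

Ilchmann, A., Ryan, E. P., and Townsend, P. (2007). Tracking with prescribed transient behavior for nonlinear systems of known relative degree. *SIAM J. Control Optim.*, 46(1).

Katsoukis, I., and Rovithakis, G. A. (2022). A low complexity robust output synchronization protocol with prescribed performance for high-order heterogeneous uncertain MIMO nonlinear multiagent systems. *IEEE Trans. Automat. Control*, 67(6).

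Kim, J., Yang, J., Shim, H., Kim, J.-S., and Seo, J. H. (2016). Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents. *IEEE Trans. Automat. Control*, 61(10).

Lee, J. G., Berger, T., Trenn, S., and Shim, H. (2023). Edge-wise funnel output synchronization of heterogeneous agents with relative degree one. *Automatica*, 156. arXiv:2110.05330.

Lee, J. G., Mostajeran, C., and Van Goffrier, G. (2024). Node-wise monotone barrier coupling law for formation control. *Entropy*, 26. arXiv:2202.02759.

[LTS] Lee, J. G., Trenn, S., and Shim, H. (2022). Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling. *Automatica*, 141. Numbering refers to the extended version, arXiv:2012.14580.

Lopuhaä, H. P., and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.*, 19(1).

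Marino, R., and Tomei, P. (1993). Global adaptive output-feedback control of nonlinear systems, Parts I and II. *IEEE Trans. Automat. Control*, 38(1).

Panteley, E., and Loría, A. (2017). Synchronization and dynamic consensus of heterogeneous networked systems. *IEEE Trans. Automat. Control*, 62(8).

Ren, W., and Beard, R. W. (2005). Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Trans. Automat. Control*, 50(5).

Schaa, J., and Berger, T. (2026). Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777.
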